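\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\uMv}{\mathsf{u^TMv}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
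\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\begin{document}

\title{A Direct Proof of the Vector-Matrix-Vector Query Lower Bounds
for Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many adaptive queries of the form $\bu^{\T}\bM\bv$ are needed to
approximate the Schatten $p$-norm of a real $n\times n$ matrix $\bM$ within a
constant factor. Rashtchian, Woodruff, and Zhu gave lower bounds of
$\Omega(\sqrt n)$ for $0\le p<4$ and $\Omega(n^{1-2/p})$ for $p\ge 4$. They
first removed adaptivity and then quoted lower bounds for sketches. We derive
both bounds, for every constant factor, from one elementary comparison of
Gaussian densities, and need neither of these steps. The value $p=2$ has to be
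excluded from the original statement, since $O(1)$ queries suffice there.
\end{abstract}

\section{Introduction}

A natural way to examine a large matrix is to evaluate its bilinear form at a
few places. In the model of Rashtchian, Woodruff, and Zhu~\cite{RWZ20}, an
algorithm repeatedly picks vectors $\bu,\bv\in\R^n$ and learns the number
$\bu^{\T}\bM\bv$. These are called $\uMv$ queries, and each may depend on random
coins and on the earlier answers. That paper treats many problems in this model.
We are concerned with its leading result~\cite[Theorem~3.2]{RWZ20}, which says
that even a rough estimate of a Schatten norm, such as the rank, the trace norm,
or the operator norm, costs polynomially many queries.

The original proof has two parts. An induction shows that, on rotationally
invariant inputs, $q$ adaptive queries can be simulated from a fixed $q\times q$
submatrix. The harder part is to show that this submatrix does not reveal the
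norm, and it is imported from the literature on sketching. Here we give one
short argument that replaces both parts.

We begin with the earlier proofs and the ideas that we borrow, and then turn to
what we prove.

\subsection{Related work and other proofs}

\begin{itemize}
\item {\bf Sketching Lower Bounds.}
The proof in~\cite{RWZ20} quotes the bilinear sketching bounds of Li, Nguyen,
and Woodruff~\cite{LNW19}. The shortest route that we can assemble from the
literature keeps the simulation step and uses two theorems of Li and Woodruff.
One compares a Gaussian matrix with a rank-one perturbation of it, by a
truncated $\chi^2$ computation~\cite{LW16}. The other compares a Gaussian matrix
with a product of Gaussian matrices~\cite{LW21}, and it rests on the theorem of
Jiang and Ma about submatrices of random orthogonal matrices~\cite{JM19}. These
are the works closest to ours, and our low-rank instance is the same Gaussian
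product. Recently, Yang~\cite{Yan26} proved, by a much longer argument, that
non-adaptive linear sketches need dimension $n^{2-o(1)}$ for every finite $p>0$
that is not an even integer.

\item {\bf Planted Coordinates.}
Price and Woodruff~\cite{PW12} obtained an $\Omega(n^{1-2/p})$ bound for
sketching the $\ell_p$ norm of a vector by hiding one large coordinate in
Gaussian noise. Our instance for large $p$, which hides one large row, is a
matrix analogue of theirs.

\item {\bf Adaptive Measurements.}
We handle adaptivity by a known principle: factor the likelihood of the answers,
and average over the hidden parameter while the answers are held fixed.
Arias-Castro, Cand\`es, and Davenport~\cite{ACD13} use such a factorization for
a hidden mean, and Castro, Lugosi, and Savalle~\cite{CLS14} use it for hidden
correlations. We follow Chen, Cotler, Huang, and Li~\cite{CCHL21} in bounding
the averaged likelihood ratio pointwise and from one side only.
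\end{itemize}

\subsection{Our Results}

Table~\ref{tab:results} lists the bounds. The lower bounds are those
of~\cite{RWZ20}, and our contribution is their proof. The range $[0,4)$ printed
in~\cite{RWZ20} contains $p=2$, where a standard estimator shows that the claim
fails. We prove every other case, including $p=0$ and $p=\infty$.

\medskip\noindent{\bf General Technique.}
We compare a Gaussian matrix $\bG$ with a product $\bA\bB$, where $\bB$ is
Gaussian and $\bA$ is a hidden random matrix. Once $\bA$ is fixed, the
likelihood of a sequence of answers is a Gaussian density. The inequalities
$e^{-x}\ge 1-x$ and $\log x\le x-1$ bound this density from below by an affine
function of the covariance matrix and its inverse. Averaging over $\bA$ then
takes only two expectations (Lemma~\ref{lem:main}).

\medskip\noindent{\bf Hard Instances.}
For the $\Omega(n^{1-2/p})$ bound, $\bA$ rescales one random row. For the
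$\Omega(\sqrt n)$ bound, $\bA$ is a Gaussian matrix with about $\varepsilon n$
columns. The only result that we quote is the textbook bound on the singular
values of a Gaussian matrix. It is used only to evaluate the norms of the
instances.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} fixes the model and notation.
Section~\ref{sec:lower} contains the proofs, and
Section~\ref{sec:conclusion} closes with a remark and a question.

\begin{table}[htbp]
\centering
\caption{Randomized, adaptive $\uMv$ queries for approximating $\|\bM\|_p$
within any fixed factor.}
\label{tab:results}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Range & Queries & Method & \\
\midrule
$p\in[4,\infty]$ & $\Omega(n^{1-2/p})$ & one heavy row
  & Theorem~\ref{thm:main}\\
$p\in[0,4)$, $p\ne2$ & $\Omega(\sqrt n)$ & low-rank product
  & Theorem~\ref{thm:main}\\
$p=2$ & $O(1)$ & Gaussian queries & Proposition~\ref{prop:two}\\
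\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

Matrices and vectors are set in bold. We write
$\ip{\bY}{\bZ}=\tr(\bY^{\T}\bZ)$, so that a query returns
$\ip{\bu\bv^{\T}}{\bM}$. The Euclidean length of $\by$ is $|\by|$, and $\preceq$
is the positive semidefinite order. A \emph{Gaussian matrix} has independent
$N(0,1)$ entries, and $\bG$ always denotes an $n\times n$ Gaussian matrix. The
density of $N(0,\bS)$ on $\R^q$ is
\[
\varphi_{\bS}(\by)=(2\pi)^{-q/2}
\exp\bigl(-\tfrac12\log\det\bS-\tfrac12\,\by^{\T}\bS^{-1}\by\bigr).
\]

If $\bM$ has singular values $\sigma_i$, then
$\|\bM\|_p=(\sum_i\sigma_i^p)^{1/p}$ for $0<p<\infty$, while $\|\bM\|_0$ is the
rank and $\|\bM\|_\infty=\max_i\sigma_i$. For $\alpha>1$, an algorithm
\emph{$\alpha$-approximates} $\|\bM\|_p$ if, for every $\bM\in\R^{n\times n}$,
its output lies in $[\|\bM\|_p/\alpha,\ \alpha\|\bM\|_p]$ with probability at
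least $2/3$. Any constant above $1/2$ gives the same asymptotic bounds, by
taking the median of $O(1)$ runs. As in~\cite[Theorem~3.2]{RWZ20} and its proof,
inputs, queries, and answers are exact real numbers. Algorithms are measurable.
The phrase ``with high probability'' means with probability $1-o(1)$ as
$n\to\infty$.

\begin{fact}[{\cite[Theorem~II.13]{DS01}; see also
\cite[Corollary~5.35]{Ver12}}]
\label{fact:sv}
Let $k\le n$ and $t\ge0$. With probability at least $1-2e^{-t^2/2}$, all $k$
singular values of an $n\times k$ Gaussian matrix are within $\sqrt k+t$ of
$\sqrt n$.
\end{fact}

We always take $t=\sqrt n/4$. For $k\le n/16$, the singular values then lie in
$[\frac12\sqrt n,\frac32\sqrt n]$ with high probability. Applying this to the
first $\lfloor n/16\rfloor$ columns of $\bG$ shows that $\bG$ has at least
$n/32$ singular values that are at least $\frac12\sqrt n$. The case $k=n$ shows
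that none exceeds $3\sqrt n$. Hence, for $0<p\le\infty$, with high probability
\begin{equation}
\label{eq:normG}
\tfrac12\,32^{-1/p}\,n^{1/2+1/p}\ \le\ \|\bG\|_p\ \le\ 3\,n^{1/2+1/p}.
\end{equation}

\section{Lower Bounds for Schatten Norms}
\label{sec:lower}

\subsection{Hiding a Random Factor}

Let $1\le q\le n$ and $\delta\ge0$. We call a random $n\times m$ matrix $\bA$
\emph{$(q,\delta)$-balanced} if, for every fixed $n\times q$ matrix $\bU$ with
orthonormal columns, the matrix $\bW=\bU^{\T}\bA\bA^{\T}\bU$ is almost surely
invertible and
\[
\E\bW\preceq(1+\delta)\bI
\qquad\text{and}\qquad
\E[\bW^{-1}]\preceq(1+\delta)\bI .
\]

\begin{lemma}
\label{lem:main}
Let $\bA$ be $(q,\delta)$-balanced, and let $\bB$ be an independent $m\times n$
Gaussian matrix. Every randomized algorithm that makes at most $q$ adaptive
$\uMv$ queries satisfies
\[
\Pr[\text{it accepts }\bA\bB]\ \ge\ \Pr[\text{it accepts }\bG]-\delta q .
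\]
\end{lemma}

\begin{proof}
By averaging over the coins, we may assume that the algorithm is deterministic.
We may also assume that it makes exactly $q$ queries and that the matrices
$\bu_t\bv_t^{\T}$ are linearly independent. Indeed, a query in the span of the
earlier ones can be skipped, and extra queries can be added at the end.
Gram--Schmidt turns these matrices into orthonormal matrices
$\bQ_1,\dots,\bQ_q$. Put $y_t=\ip{\bQ_t}{\bM}$. The first $t$ answers and
$y_1,\dots,y_t$ determine each other. So $\bu_t$, $\bv_t$, and $\bQ_t$ are
functions of $y_1,\dots,y_{t-1}$, and the algorithm accepts exactly when the
\emph{transcript} $\by=(y_1,\dots,y_q)$ lies in some set $S\subseteq\R^q$.

\medskip\noindent\emph{The density for fixed $\bA$.}
On input $\bA\bB$ we have $y_t=\ip{\bA^{\T}\bQ_t}{\bB}$. Each $\by\in\R^q$
determines $\bQ_1,\dots,\bQ_q$, and hence the Gram matrix $\bS=\bS(\bA,\by)$
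with entries $\Sigma_{ij}=\ip{\bA^{\T}\bQ_i}{\bA^{\T}\bQ_j}$. On the set of
$\by$ where $\bS$ is invertible, the transcript has density
$\varphi_{\bS}(\by)$. To see this, condition on $y_1,\dots,y_{t-1}$. This fixes
$\bQ_1,\dots,\bQ_t$ and, by induction on $t$, leaves $\bB$ distributed as a
Gaussian matrix conditioned on the linear equations
$\ip{\bA^{\T}\bQ_i}{\bB}=y_i$ for $i<t$. Thus $y_t$ has the conditional density
that it would have if these same $\bQ_i$ had been chosen in advance. For
$\bQ_i$ chosen in advance the transcript is $N(0,\bS)$, so the $q$ conditional
densities multiply to $\varphi_{\bS}(\by)$. The case $\bA=\bI$ shows that the
transcript on input $\bG$ has density $\varphi_{\bI}$.

From $e^{-x}\ge1-x$ and $\log\det\bS\le\tr\bS-q$, we get
\begin{equation}
\label{eq:ratio}
\frac{\varphi_{\bS}(\by)}{\varphi_{\bI}(\by)}
\ \ge\ 1-\tfrac12\bigl(\tr\bS-q\bigr)
-\tfrac12\bigl(\by^{\T}\bS^{-1}\by-|\by|^2\bigr).
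\end{equation}

\noindent\emph{The average for fixed $\by$.}
Now fix $\by$, and with it all the queries, and let $\bA$ be random. The columns
of every $\bQ_t$ lie in the span of $\bu_1,\dots,\bu_q$. So there is a fixed
$n\times q$ matrix $\bU$ with orthonormal columns such that $\bQ_t=\bU\bR_t$ for
all $t$, and then $\bR_1,\dots,\bR_q$ are orthonormal too. With
$\bW=\bU^{\T}\bA\bA^{\T}\bU$ we have $\Sigma_{ij}=\ip{\bR_i}{\bW\bR_j}$. Since
$\bA$ is balanced, $\bS$ is almost surely positive definite and
$\E\tr\bS\le(1+\delta)q$.

For the last term of~\eqref{eq:ratio}, let $\bz=\bS^{-1}\by$,
$\bY=\sum_t y_t\bR_t$, and $\bZ=\sum_t z_t\bR_t$. Then
\[
\by^{\T}\bS^{-1}\by
=2\,\by^{\T}\bz-\bz^{\T}\bS\bz
=2\ip{\bY}{\bZ}-\ip{\bZ}{\bW\bZ}
\ \le\ \ip{\bY}{\bW^{-1}\bY},
\]
because the two sides of the inequality differ by
$\|\bW^{1/2}\bZ-\bW^{-1/2}\bY\|_2^2$. The matrix $\bY$ does not depend on $\bA$,
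and $\ip{\bY}{\bY}=|\by|^2$. Hence
$\E[\by^{\T}\bS^{-1}\by]\le(1+\delta)|\by|^2$.

We insert both expectations into~\eqref{eq:ratio} and integrate over $S$, using
Tonelli's theorem and $\int_{\R^q}|\by|^2\varphi_{\bI}(\by)\,d\by=q$:
\begin{align*}
\Pr[\text{it accepts }\bA\bB]
\ \ge\ \int_S\E_{\bA}\varphi_{\bS}(\by)\,d\by
\ &\ge\ \int_S\Bigl(1-\frac\delta2\bigl(q+|\by|^2\bigr)\Bigr)
  \varphi_{\bI}(\by)\,d\by\\
&\ge\ \Pr[\text{it accepts }\bG]-\delta q.\qedhere
\end{align*}
\end{proof}

\subsection{Approximating the Norm}

\begin{theorem}
\label{thm:main}
Fix $\alpha>1$ and $p\in[0,\infty]$ with $p\ne2$. A randomized, adaptive
algorithm that $\alpha$-approximates $\|\bM\|_p$ for $\bM\in\R^{n\times n}$ must
make $\Omega(\sqrt n)$ $\uMv$ queries if $p<4$, and $\Omega(n^{1-2/p})$ $\uMv$
queries if $p\ge4$.
\end{theorem}

\begin{proof}
Suppose that the algorithm makes at most $q$ queries. We may assume that
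$1\le q\le n$ and that $n$ is large. In each case we find a
$(q,\delta)$-balanced $\bA$ such that, with high probability, $\|\bG\|_p$ and
$\|\bA\bB\|_p$ lie in two fixed intervals separated by a factor greater than
$\alpha^2$. The correct outputs for the two inputs then lie in disjoint ranges.
Accept when the output is in the range for $\bG$. This accepts $\bG$ with
probability at least $2/3-o(1)$ and $\bA\bB$ with probability at most
$1/3+o(1)$. So Lemma~\ref{lem:main} gives
\begin{equation}
\label{eq:goal}
\delta q\ge 1/4 .
\end{equation}

\noindent\emph{Case $p\ge4$: one heavy row.}
Let $s=7\alpha^2n^{1/p}$. Form $\bA$ from the $n\times n$ identity by changing a
uniformly random diagonal entry to $s$. Then $\bA\bA^{\T}\succeq\bI$ and
$\E[\bA\bA^{\T}]\preceq(1+s^2/n)\bI$, so $\bA$ is $(q,s^2/n)$-balanced. The norm
$\|\bA\bB\|_p$ is at least the length of the rescaled row. With high probability
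this length is at least $s\sqrt n/2=3.5\,\alpha^2n^{1/2+1/p}$, which together
with~\eqref{eq:normG} gives the separation. Now~\eqref{eq:goal} yields
\[
q\ \ge\ \frac{n}{4s^2}=\frac{n^{1-2/p}}{196\,\alpha^4}.
\]

\noindent\emph{Case $p<4$: low rank.}
Let $r=\lfloor\varepsilon n\rfloor$, where the constant
$\varepsilon\in(0,1/16]$ is chosen below, and let $\bA$ be an $n\times r$
Gaussian matrix divided by $\sqrt r$. We may assume that $q+1\le r/2$, since
otherwise $q=\Omega(n)$.

Here $\bW=\bH\bH^{\T}/r$ for the $q\times r$ Gaussian matrix
$\bH=\sqrt r\,\bU^{\T}\bA$. So $\bW$ is almost surely invertible and
$\E\bW=\bI$. The mean of $\bW^{-1}$ is classical, and we recall the computation.
The $i$th diagonal entry of $(\bH\bH^{\T})^{-1}$ is the reciprocal of the
squared distance from row $i$ of $\bH$ to the span of the other rows. This
squared distance has law $\chi^2_{r-q+1}$, so its reciprocal has mean
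$1/(r-q-1)$. The off-diagonal entries are bounded in absolute value by the
trace, and they have mean zero because negating a row of $\bH$ preserves its
law. Therefore
\[
\E[\bW^{-1}]=\frac{r}{r-q-1}\,\bI\ \preceq\ \Bigl(1+\frac{4q}{r}\Bigr)\bI,
\]
and $\bA$ is $(q,4q/r)$-balanced.

It remains to separate the norms. For $p=0$, the ranks of $\bG$ and $\bA\bB$ are
almost surely $n$ and $r$, so $\varepsilon<\alpha^{-2}$ suffices. For $p>0$,
apply Fact~\ref{fact:sv} to $\sqrt r\bA$ and to $\bB^{\T}$. With high
probability, $\bA\bB$ has exactly $r$ nonzero singular values, all between
$n/(4\sqrt r)$ and $9n/(4\sqrt r)$. Then $\|\bA\bB\|_p$ is within a factor $4$
of
\[
(r/n)^{1/p-1/2}\cdot n^{1/2+1/p}.
\]
As $\varepsilon\to0$, the first factor tends to $0$ if $p<2$ and to $\infty$ if
$p>2$. By~\eqref{eq:normG}, a small enough $\varepsilon=\varepsilon(p,\alpha)$
gives the separation. Now~\eqref{eq:goal} reads $4q^2/r\ge1/4$, and so
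$q\ge\sqrt r/4=\Omega(\sqrt n)$.
\end{proof}

\subsection{The Frobenius Norm}

The condition $p\ne2$ is necessary. This follows from a standard second-moment
estimator in the style of Alon, Matias, and Szegedy~\cite{AMS99}.

\begin{proposition}
\label{prop:two}
For every fixed $\alpha>1$, $O(1)$ non-adaptive $\uMv$ queries suffice to
$\alpha$-approximate $\|\bM\|_2$.
\end{proposition}

\begin{proof}
Let $X=(\bu^{\T}\bM\bv)^2$ for independent Gaussian vectors $\bu$ and $\bv$.
Then $\E X=\|\bM\|_2^2$ and
$\E X^2=3\E|\bM\bv|^4=3\|\bM\|_2^4+6\|\bM\|_4^4\le9\|\bM\|_2^4$. By Chebyshev's
inequality, the average of $\lceil24/\eta^2\rceil$ independent copies of $X$ is
$(1\pm\eta)\|\bM\|_2^2$ with probability at least $2/3$. Take
$\eta=1-\alpha^{-2}$ and output the square root of the average.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Both Schatten norm lower bounds of~\cite{RWZ20} follow from the means of $\bW$
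and $\bW^{-1}$. We used the rank-one form of the queries only to choose $\bU$.
For the heavy row, the two bounds on these means also hold when $\bU$ is the
$n\times n$ identity. The same proof therefore gives $\Omega(n^{1-2/p})$ for
arbitrary adaptive linear measurements $\ip{\bQ}{\bM}$.

We have not tried to improve the exponents. It would be interesting to know
whether a proof of similar length can go beyond $\sqrt n$ for small $p$, for
example at $p=4$.

\end{document}
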